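\documentclass{article}
\usepackage[totalwidth=13.0cm,totalheight=20.0cm]{geometry}
\usepackage{latexsym,amsthm,amsmath,amssymb,url}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\MinCSP}{\textup{\textsc{MinCSP}}}
\newcommand{\CSP}{\textup{\textsc{CSP}}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Satisfying Almost All Boolean Constraints When Each Variable Appears at Most Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the problem $\MinCSP(\Gamma,s)$ we are given weighted Boolean constraints from a finite language $\Gamma$, with each variable in at most $s$ constraints. The question is whether some assignment falsifies constraints of total weight at most $k$, where $k$ is the parameter. For linear equations over $\mathbb{F}_2$, Crowston, Gutin, Jones and Yeo showed that the problem is W[1]-hard for $s=3$ and polynomial time solvable for $s=2$. We study which other languages become tractable at $s=2$.

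If all relations of $\Gamma$ are $\Delta$-matroids, we give a deterministic fixed-parameter Turing reduction from $\MinCSP(\Gamma,2)$ to its satisfiability case $k=0$, with constants and negated variables allowed. Hence the problem is fixed-parameter tractable for every finite language of even (or, more generally, coverable) $\Delta$-matroids, whether or not they are representable over a field. For languages that contain the constants and are closed under negating variables, we prove that nothing else is gained. Assuming FPT${}\ne{}$W[1], for such a language $\MinCSP(\Gamma,2)$ is fixed-parameter tractable if and only if either it is so without any bound on appearances, or $\Gamma$ consists of $\Delta$-matroids and the case $k=0$ is polynomial time solvable. The algorithm rests on a decomposition of Gallai--Edmonds type for systems of arbitrary $\Delta$-matroid constraints. For bounded arity, it yields representative sets without a linear representation.
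\end{abstract}

\section{Introduction}\label{sec:i}

Crowston {\em et al.} \cite{CGJY} considered the problem of satisfying a weighted system of linear equations over $\mathbb{F}_2$, except for equations of total weight at most $k$. They proved it W[1]-hard with three variables per equation and three appearances per variable, and showed that lowering either number to two makes it tractable. Constraints on two variables, and conjunctions of them, have since been studied in depth. Dabrowski {\em et al.} \cite{DJOOW23,DJOOW26} treated two-variable equations over other rings. Kim {\em et al.} \cite{KKPW}, following work on approximation by Bonnet {\em et al.} \cite{BELM}, classified all finite Boolean languages when the number of appearances is unbounded. This paper concerns the other restriction, two appearances per variable.

We use the following terminology. A {\em relation} of arity $d\ge 1$ is a nonempty subset of $\{0,1\}^d$, and a {\em language} is a finite set of relations. A {\em constraint} applies a relation to a tuple of distinct variables. In $\MinCSP(\Gamma,s)$ the input is a system of constraints over a language $\Gamma$, with positive integral weights, in which each variable appears at most $s$ times. We are to decide whether some assignment falsifies constraints of total weight at most $k$, where $k$ is the parameter. The case $k=0$ is denoted by $\CSP(\Gamma,s)$. We write $s=*$ if appearances are unrestricted, and in that case a variable may also be repeated within a constraint.

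A language is {\em closed} if it contains the {\em constants} $\{0\}$ and $\{1\}$ and is closed under negating a coordinate of a relation. The smallest closed language containing $\Gamma$ is denoted by $\Gamma^{\pm}$. The linear equations with at most $d$ variables form a closed language, and so do the clauses with at most $d$ literals.

A relation is {\em bijunctive} if it is a conjunction of clauses with at most two literals. Its {\em Gaifman graph} joins two coordinates if the projection onto them is not all of $\{0,1\}^2$. We call a language {\em $2K_2$-free bijunctive} if each of its relations is bijunctive and has a Gaifman graph with no induced pair of disjoint edges. Kim {\em et al.} \cite{KKPW} proved that $\MinCSP(\Gamma,*)$ is fixed-parameter tractable for these languages.

For $k=0$, the effect of allowing only two appearances was identified by Feder \cite{Fed}. A relation $R$ is a {\em $\Delta$-matroid} \cite{Bou} if it satisfies the following {\em exchange axiom}: whenever $a,b\in R$ differ in coordinate $i$, they also differ in a coordinate $j$, possibly equal to $i$, such that flipping the coordinates in the set $\{i,j\}$ turns $a$ into a tuple of $R$. It is {\em even} if the number of ones has the same parity in all its tuples. Linear equations, the relations ``exactly one variable is true'' that express perfect matchings, and the bases of any matroid are even $\Delta$-matroids. Feder showed that if $\Gamma$ contains the constants and a relation that is not a $\Delta$-matroid, then NP-hardness of $\CSP(\Gamma,*)$ carries over to $\CSP(\Gamma,2)$. Kazda {\em et al.} \cite{KKR} proved that $\CSP(\Gamma,2)$ is polynomial time solvable for even $\Delta$-matroids. They extended this to the {\em coverable} $\Delta$-matroids, which include the tractable classes of \cite{Fed,DalFor}.

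For $k>0$ a new difficulty arises. Deleting a linear equation corrects one parity, but deleting a general constraint frees several variables, which can correct several unrelated inconsistencies. As a result, $\MinCSP(\Gamma,2)$ is NP-hard for some very simple even $\Delta$-matroids (Remark \ref{rem:cover}). We will see that the task is to choose at most $k$ small sets which together span a certain matroid. For matroids given by an oracle, even the version with pairs needs $n^{\Omega(k)}$ queries for fixed $k$, by the construction of Jensen and Korte \cite{JenKor}. The known fixed-parameter methods for such problems use linear algebra. See Marx \cite{Marx09} for matroids, and Wahlstr\"om and coauthors \cite{Wah,KoaWah,EKW} for $\Delta$-matroids. These methods need a representation over a field. They do not apply to a language containing the bases of the V\'amos matroid, or those of both the Fano and the non-Fano matroid.

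Our main result is that no representation is needed. For {\em every} language $\Gamma$ of $\Delta$-matroids, $\MinCSP(\Gamma,2)$ can be solved in deterministic fixed-parameter time with an oracle for $\CSP(\Gamma^{\pm},2)$ (Theorem \ref{thm:main}). By \cite{KKR}, it is therefore fixed-parameter tractable for all languages of even or coverable $\Delta$-matroids (Theorem \ref{thm:even}). Together with a matching hardness result, this gives the following classification (Theorem \ref{thm:class}). Let $\Gamma$ be closed and assume FPT${}\ne{}$W[1].
\begin{itemize}
\item For $s\ge 3$, $\MinCSP(\Gamma,s)$ is fixed-parameter tractable if and only if $\Gamma$ is $2K_2$-free bijunctive.
\item $\MinCSP(\Gamma,2)$ is fixed-parameter tractable if and only if $\Gamma$ is $2K_2$-free bijunctive, or $\Gamma$ consists of $\Delta$-matroids and $\CSP(\Gamma,2)$ is polynomial time solvable.
\end{itemize}
The first item follows easily from \cite{KKPW}. The second leaves only the nonparameterized question, left open in \cite{Fed,KKR}, of whether $\CSP(\Gamma,2)$ is polynomial time solvable for all languages of $\Delta$-matroids. We do not settle that question.

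The hardness results are proved in Section \ref{sec:HR} and the algorithm is given in Section \ref{sec:AR}. Its main ingredient is a structure theorem (Lemma \ref{lem:owner}), which plays the role of the Gallai--Edmonds decomposition \cite{LovPlu}. From it we derive a formula that expresses the rank function of the relevant matroid through unions of a bounded number of small sets (Lemma \ref{lem:formula}). Section \ref{sec:last} lists some open questions.

\section{Hardness Results}\label{sec:HR}

We use the following parts of the dichotomy of Kim {\em et al.}

\begin{theorem}[\cite{KKPW}]\label{thm:KKPW}
Let $\Gamma$ be a language containing both constants.
\begin{enumerate}
\item[(a)] If $\Gamma$ is $2K_2$-free bijunctive, then $\MinCSP(\Gamma,*)$ is fixed-parameter tractable.
\item[(b)] Suppose that $\Gamma$ is not $2K_2$-free bijunctive, that it has a relation not closed under coordinatewise $\wedge$, and that it has a relation not closed under coordinatewise $\vee$. Then $\MinCSP(\Gamma,*)$ is W[1]-hard.
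\item[(c)] If $\Gamma$ consists of the constants and the relation $(a\to b)\wedge(c\to d)$, then $\MinCSP(\Gamma,*)$ is W[1]-hard.
\end{enumerate}
\end{theorem}

In the next three statements $\Gamma$ is a closed language. Call a relation on $x_1,\ldots,x_j$ {\em definable} if it is the projection onto these variables of the solution set of a system over $\Gamma$ in which each $x_i$ appears once and every other variable at most twice. Definable relations are closed under projection and under fixing or negating a coordinate, provided the result is nonempty. They are also closed under joining two relations along a shared variable, which is then projected out. To {\em impose} a definable relation is to add a copy of its defining system, with new auxiliary variables and all weights equal to $k+1$.

A {\em nogood} of a relation $R$ is an assignment to some coordinates that does not extend to a tuple of $R$. A relation is bijunctive exactly when all its minimal nogoods have size at most two. In particular, projections of bijunctive relations are bijunctive.

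\begin{lemma}\label{lem:T}
If a relation of $\Gamma$ has a minimal nogood of size at least $j$, then there is a definable relation $T_j$ of arity $j$ that contains all unit vectors but not the zero vector.
\end{lemma}

\begin{proof}
Negate coordinates so that the nogood is all-zero, and project onto its coordinates. By minimality, the projection contains all unit vectors. Now fix all but $j$ coordinates to 0.
\end{proof}

We first deal with three appearances, using the standard cycle of implications (cf.\ \cite{DalFor}).

\begin{lemma}\label{lem:three}
If $\Gamma$ is not $2K_2$-free bijunctive, then $\MinCSP(\Gamma,3)$ is W[1]-hard.
\end{lemma}

\begin{proof}
A relation whose minimal nogoods all have size one is bijunctive. Each edge of its Gaifman graph has a constant coordinate as an end, and this end is adjacent to all other coordinates, so the graph has no induced pair of disjoint edges. Hence some $R\in\Gamma$ has a minimal nogood of size at least two, which we may take to be all-zero. Two tuples of $R$ that restrict to different unit vectors on the nogood show that $R$ is not closed under $\wedge$. Negating all coordinates gives a relation not closed under $\vee$. So $\MinCSP(\Gamma,*)$ is W[1]-hard by Theorem \ref{thm:KKPW}(b).

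Negating the first coordinate of $T_2$ gives a definable relation $Q$ that contains $00$ and $11$ but not $10$. Replace each variable $x$ with $t\ge 2$ appearances by variables $x_1,\ldots,x_t$, one per appearance, and impose $Q(x_1,x_2),\ldots,Q(x_{t-1},x_t),Q(x_t,x_1)$. These relations hold exactly when all $x_i$ are equal, and each variable now appears at most three times.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\Gamma$ be a closed language that is not $2K_2$-free bijunctive. If some relation of $\Gamma$ is not a $\Delta$-matroid, then $\MinCSP(\Gamma,2)$ is W[1]-hard.
\end{theorem}

\begin{proof}
We begin with a copying gadget, as in \cite{Fed}. Let $R\in\Gamma$, tuples $a,b\in R$ and a coordinate $x$ violate the exchange axiom. We may assume that $a$ is all-zero. Among the tuples $c\in R$ with $c\le b$ and $c_x=1$, choose one with the fewest ones. It has at least three ones. Fix the coordinates outside its support to 0, and project onto $x$ and two other coordinates $y,z$ of the support. We obtain a definable relation $F(x,y,z)$ that contains $000$ and $111$, and in which $111$ is the only tuple with $x=1$.

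If $F=\{000,111\}$, we reduce from $\MinCSP(\Gamma,3)$, which is W[1]-hard by Lemma \ref{lem:three}. Replace each variable with three appearances by three copies, and impose $F$ on the copies.

Otherwise $F$ has a tuple with $x=0$ and, say, $y=1$. Its projection onto $x,y$ is then the implication $x\to y$. The system $F(x,y',z')$, $y'\to y$, $z'\to z$ defines $(x\to y)\wedge(x\to z)$. By chaining copies and negating coordinates, we obtain definitions of size $O(t)$ for
$$\bigwedge_{i=1}^t(p_i\to x)\qquad\mbox{and}\qquad\bigwedge_{i=1}^t(p_i\to\neg x).$$
Imposing one relation of each kind on a variable $x$, we can supply each literal $\ell\in\{x,\neg x\}$ with any number of {\em ports}. A port for $\ell$ is a variable $p$ that is restricted only by $p\to\ell$ and has one appearance left. Below, each port is used once.

Suppose that some relation of $\Gamma$ is not bijunctive. Then $T_3$ is definable by Lemma \ref{lem:T}. Given a 3-CNF formula, impose $T_3$ on ports for the three literals of each clause. This copy of $T_3$ can be satisfied exactly when one of the literals is true. Thus the problem is NP-hard already for $k=0$, and in particular it is W[1]-hard.

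In the remaining case some bijunctive $R'\in\Gamma$ has four coordinates, say $1,2,3,4$, which induce exactly the edges $12$ and $34$ of its Gaifman graph. The projection onto them is bijunctive, so it is the product of the binary projections $R'_{12}$ and $R'_{34}$. None of the four coordinates is constant, because each has a non-neighbor. Hence, after negating coordinates, both $R'_{12}$ and $R'_{34}$ contain $01$ and $10$ but not $00$.

We reduce from the problem in Theorem \ref{thm:KKPW}(c). Replace each constraint $(a\to b)\wedge(c\to d)$ by one constraint $R'$ of the same weight. Its first four variables are ports for $\neg a,b,\neg c,d$, and its other variables are new. Replace each unary constraint, asserting a literal $\ell$, by the constraint $p=1$ of the same weight on a port $p$ for $\ell$. Under any assignment to the original variables, each new constraint can be satisfied, independently of the others, exactly when the constraint it replaces is satisfied.
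\end{proof}

\begin{remark}\label{rem:cover}
Systems of even $\Delta$-matroids can express {\sc Set Cover}. Take a variable for each pair of an element and a set containing it. Each element requires, with weight $k+1$, that exactly one of its variables is 1. Each set requires, with weight 1, that all its variables are 0. An assignment of cost at most $k$ exists if and only if at most $k$ sets cover all elements. So with unbounded arity the problem is W[2]-hard \cite{DowFel}. The special case of {\sc Vertex Cover} in graphs of maximum degree three \cite{GJS} shows that it is NP-hard for arity at most three.
\end{remark}

\section{Algorithmic Results}\label{sec:AR}

In this section $S$ is a system of weighted $\Delta$-matroid constraints of arity at most $d$, each given by its list of tuples, in which every variable appears at most twice. A {\em deletion set} is a set of constraints whose removal leaves a satisfiable system. Since weights are positive integers, a deletion set of weight at most $k$ has at most $k$ members. Hence the following theorem applies to $\MinCSP(\Gamma,2)$.

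\begin{theorem}\label{thm:main}
Let $S$ be as above, let $\Gamma$ be the set of its relations, and let $k\ge 1$. Given an oracle for $\CSP(\Gamma^{\pm},2)$, we can find a lightest deletion set among those with at most $k$ constraints, or decide that there is none, in deterministic time
$$2^{2^{O(dk\log(dk+1))}}\,|S|^{O(1)}.$$
\end{theorem}

We prove the theorem in three parts. First we express deletion sets as spanning sets of a matroid. Then we analyze this matroid and obtain a formula for its rank function. Finally, we use the formula to restrict the search to a bounded number of constraints. For matroid terminology, see \cite{Oxl}.

For each variable that appears only once, add a constraint of weight 1 with the trivial relation $\{0,1\}$. This relation is a $\Delta$-matroid, and the new constraints belong to no lightest deletion set. We can now view $S$ as a loopless multigraph whose vertex set $V$ consists of the constraints and whose edge set $E$ consists of the variables. For $Z\subseteq V$, let $E(Z)$ be the set of edges with an end in $Z$.

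An edge $e=uv$ has two {\em halves}, $(u,e)$ and $(v,e)$. A {\em state} $\alpha$ assigns 0 or 1 to every half-edge so that the values at each vertex satisfy its constraint. (States are the valid edge labelings of \cite{KKR}.) An edge is a {\em defect} of $\alpha$ if its halves have different values, and $I(\alpha)$ denotes the set of defects. Let $r$ be the minimum of $|I(\alpha)|$, and call $\alpha$ {\em optimal} if it attains this minimum. The {\em distance} between two states is the number of half-edges on which they differ.

Let $\alpha$ be optimal and $e\in I(\alpha)$. Suppose that flipping two distinct half-edges $(v,e)$ and $(v,e')$ gives another state. We call this a {\em step at $v$ from $e$ to $e'$}. By optimality $e'\notin I(\alpha)$, so the new state is optimal and has defect set $I(\alpha)-e+e'$. The half-edges of the other defects are not touched. We will repeatedly use the following observation.

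\begin{quote}
$(\ast)$\quad Let $\alpha$ be optimal and let $\beta$ be any state. If they differ on a half $h$ of a defect $e$ of $\alpha$, then some step from $e$ flips $h$ and one more half-edge on which $\alpha$ and $\beta$ differ.
\end{quote}

Indeed, apply the exchange axiom at the vertex of $h$. It cannot flip $h$ alone, as this would remove a defect. To {\em chase} a defect towards $\beta$ is to keep moving this one defect by $(\ast)$ for as long as possible. Each step reduces the distance to $\beta$. The chase therefore stops, and it stops on an edge where the current state agrees with $\beta$ on both halves. This edge is a defect of $\beta$.

Parts (a) and (b) of the next lemma also follow from standard facts on $\Delta$-matroids \cite{Bou,BouCun}.

\begin{lemma}\label{lem:matroid}
\begin{enumerate}
\item[(a)] The defect sets of the optimal states are the bases of a matroid $M$ on $E$.
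\item[(b)] The defect set of every state contains a basis of $M$.
\item[(c)] A set $Z\subseteq V$ is a deletion set if and only if $E(Z)$ spans $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha,\beta$ be optimal and $e\in I(\alpha)\setminus I(\beta)$. Chasing $e$ towards $\beta$ gives an optimal state with defect set $I(\alpha)-e+e'$, where $e'\in I(\beta)\setminus I(\alpha)$. This is the basis exchange axiom.

(b) Given a state $\beta$, take an optimal state $\alpha$ closest to it. By $(\ast)$, $I(\alpha)\subseteq I(\beta)$.

(c) Given an assignment satisfying all constraints outside $Z$, use its values on the half-edges at these constraints, and use an arbitrary satisfying tuple at each $v\in Z$. All defects of this state lie in $E(Z)$, so $E(Z)$ spans $M$ by (b). Conversely, if $I(\alpha)\subseteq E(Z)$, then the values of $\alpha$ at the vertices outside $Z$ agree on shared variables. They give an assignment satisfying all constraints outside $Z$.
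\end{proof}

Let $\rho$ and $\cl$ be the rank function and the closure operator of $M$. For $U\subseteq E$, an optimal state has at most $\rho(U)$ defects in $U$. Call it {\em $U$-full} if it has exactly $\rho(U)$. Such states exist for every $U$.

\begin{lemma}\label{lem:fill}
From any optimal state we can reach a $U$-full state by steps that all start outside $U$.
\end{lemma}

\begin{proof}
Let $\beta$ be $U$-full. An optimal state that is not $U$-full has more defects outside $U$ than $\beta$ has. One of them is not a defect of $\beta$, and by $(\ast)$ a step from it reduces the distance to $\beta$.
\end{proof}

Let $K$ be a flat of $M$. In a $K$-full state, a step that starts outside $K$ must end outside $K$, and so it leads to another $K$-full state. We call such steps {\em outer}. The next lemma is the core of the proof.

\begin{lemma}\label{lem:sync}
Let $K$ be a flat. Any two $K$-full states can be transformed by outer steps into two states that agree on both halves of every edge outside $K$.
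\end{lemma}

\begin{proof}
Call two $K$-full states {\em aligned} if they agree on both halves of every defect of the first that lies outside $K$. Each has $r-\rho(K)$ defects outside $K$, so aligned states have the same defects outside $K$.

Among all pairs obtainable from the given pair by outer steps, choose $\alpha_0,\beta_0$ at minimum distance. They are aligned by $(\ast)$. Suppose that they differ on a half of an edge $g\notin K$. Since $K$ is a flat, $\rho(K+g)=\rho(K)+1$. Thus Lemma \ref{lem:fill}, with $U=K+g$, gives states $\beta_0,\beta_1,\ldots,\beta_t$, each obtained from the previous one by an outer step, such that $g\in I(\beta_t)$.

We let the first state follow the second. More precisely, we construct $\alpha_1,\ldots,\alpha_t$ by outer steps so that $\alpha_i$ is aligned with $\beta_i$ and $D_i\subseteq D_{i-1}$, where $D_i$ is the set of half-edges on which $\alpha_i$ and $\beta_i$ differ.

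Suppose that the step from $\beta_{i-1}$ to $\beta_i$ goes from $e$ to $e'$ and flips their halves $h$ and $h'$. Then $e$ is a defect of $\alpha_{i-1}$, and $h$ is the only half of $e$ on which $\alpha_{i-1}$ differs from $\beta_i$. In $\alpha_{i-1}$, chase $e$ towards $\beta_i$, and let $\alpha_i$ be the result. All steps of the chase are outer, and it stops on a defect of $\beta_i$ outside $K$. Every such defect except $e'$ is already occupied by another defect of $\alpha_{i-1}$, so the chase stops on $e'$. The other defects are untouched in both states. Hence $\alpha_i$ and $\beta_i$ are aligned. The chase creates no new differences, so $D_i\subseteq D_{i-1}\cup\{h,h'\}$. Its first step flips $h$, and at its end the two states agree on $e'$. Therefore $h,h'\notin D_i$, and $D_i\subseteq D_{i-1}$.

Since $g\in I(\beta_t)$, the aligned states $\alpha_t$ and $\beta_t$ agree on $g$. So $D_t$ is a proper subset of $D_0$, contrary to the choice of $\alpha_0,\beta_0$.
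\end{proof}

Let $L=\cl(\emptyset)$ be the set of edges that are defects of no optimal state. The other edges split into the parallel classes of $M$, which we call {\em blocks}. Every flat is a union of $L$ and some blocks. For each block $P$, the set $P\cup L$ is a flat of rank one.

For $v\in V$ and $A\subseteq E$, let $\pi_v(\alpha,A)$ be the sum modulo 2 of the values of $\alpha$ on the half-edges $(v,e)$ with $e\in A$. For a flat $K$, outer steps preserve $\pi_v(\cdot,E\setminus K)$. By Lemma \ref{lem:sync}, this parity is therefore the same in all $K$-full states. Apply this to $K=L$, for which every optimal state is full, and to $K=P\cup L$. Taking the difference, we see that $\pi_v(\cdot,P)$ has a common value $c_{v,P}$ in all optimal states with a defect in $P$.

We say that $v$ {\em owns} the block $P$ in an optimal state $\alpha$ if $\pi_v(\alpha,P)\ne c_{v,P}$. Let $B_v(\alpha)$ be the set of blocks that $v$ owns, and let $N(v)$ be the set of blocks containing an edge at $v$. Then $B_v(\alpha)\subseteq N(v)$ and $|N(v)|\le d$. For a flat $K$, put
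$$K_v=\{P\in N(v):\ P\subseteq K\}.$$

\begin{lemma}\label{lem:owner}
\begin{enumerate}
\item[(a)] In an optimal state, each block has either one defect and no owner, or no defect and exactly one owner.
\item[(b)] A step within a block changes no ownership. A step at $v$ from a block $P$ to a different block $Q$ removes $Q$ from $B_v$, adds $P$ to $B_v$, and changes no other ownership.
\item[(c)] If $K$ is a flat and $\beta$ is $K$-full, then, for every vertex $v$, the state $\beta$ minimizes $|B_v(\cdot)\cap K_v|$ over all optimal states.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A block has rank one, so it contains at most one defect. If it contains one, it has no owner by definition. If a block $P$ contains none, apply Lemma \ref{lem:fill} with $U=P$ and stop as soon as a defect enters $P$. Exactly one half-edge of an edge in $P$ has been flipped, and now $P$ has no owner. So it had exactly one owner before.

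(b) A step within a block preserves the parity of every block at every vertex. A step at $v$ from $P$ to $Q\ne P$ changes only $\pi_v(\cdot,P)$ and $\pi_v(\cdot,Q)$. The claim follows because $P$ has no owner before the step and $Q$ has none after it.

(c) By (b), outer steps preserve $|B_v\setminus K_v|$. States that agree outside $K$ have the same set $B_v\setminus K_v$. By Lemma \ref{lem:sync}, $|B_v\setminus K_v|$ is thus constant on the $K$-full states. The case $K=L$ shows that $|B_v|$ is constant on all optimal states. Hence $|B_v\cap K_v|$ is constant on the $K$-full states. Finally, Lemma \ref{lem:fill} takes any optimal state to a $K$-full one by steps that start outside $K$. By (b), none of these steps increases $|B_v\cap K_v|$.
\end{proof}

In the Gallai--Edmonds decomposition of a graph, a maximum matching either leaves one vertex of a given odd component exposed or matches the component to exactly one vertex outside it. This underlies the theorem of Edmonds and Fulkerson \cite{EdmFul} that matching matroids are transversal. Lemma \ref{lem:owner}(a) says that blocks behave like these components.

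From now on, fix an optimal state $\gamma$. For $v\in V$ and $A\subseteq N(v)$ define
$$f_v(A)=|B_v(\gamma)\cap A|-\min_{\beta\ \mathrm{optimal}}|B_v(\beta)\cap A|\ \ge\ 0.$$
The {\em boundary} of a flat $K$ is the following set of edges and formal triples:
$$\partial K=(I(\gamma)\cap K)\ \cup\ \{(v,K_v,i):\ v\in V,\ 1\le i\le f_v(K_v)\}.$$

\begin{lemma}\label{lem:boundary}
For all flats $K$ and $K'$ we have $|\partial K|=\rho(K)$ and $\rho(K\cup K')\le|\partial K\cup\partial K'|$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:owner}(a), for every optimal $\beta$ the number of blocks in $K$ equals $|I(\beta)\cap K|+\sum_v|B_v(\beta)\cap K_v|$. Compare this expression for $\gamma$ and for a $K$-full state. By Lemma \ref{lem:owner}(c),
$$\rho(K)=|I(\gamma)\cap K|+\sum_{v\in V}f_v(K_v)=|\partial K|.$$

Now let $U=K\cup K'$, and use Lemma \ref{lem:fill} to go from $\gamma$ to a $U$-full state. No step starts in $U$, so $\rho(U)$ equals $|I(\gamma)\cap U|$ plus the number of steps that end in $U$. If such a step is made at $v$, it ends in a block that belongs to some $A\in\{K_v,K'_v\}$. Charge it to one such pair $(v,A)$. By Lemma \ref{lem:owner}(b), $|B_v\cap A|$ never increases during the process, and it drops by one at each step charged to $(v,A)$. So at most $f_v(A)$ steps are charged to $(v,A)$. The sum of $f_v(A)$ over the distinct pairs $(v,A)$ is exactly the number of triples in $\partial K\cup\partial K'$, which proves the inequality.
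\end{proof}

The next construction is an analogue of branching on important separators \cite{Marx06}. For $X\subseteq E$, let $\cF(X)$ be the smallest family of flats that contains $\cl(X)$ and is closed under the following rule:
\begin{quote}
if $K\in\cF(X)$, $f_v(K_v)>0$ and $P\in N(v)\setminus K_v$, then $\cl(K\cup P)\in\cF(X)$.
\end{quote}

\begin{lemma}\label{lem:formula}
For all $X,Y\subseteq E$ we have $|\cF(X)|\le(dr+1)^r$ and
$$\rho(X\cup Y)=\min\{\,|\partial K\cup\partial K'|:\ K\in\cF(X),\ K'\in\cF(Y)\,\}.$$
\end{lemma}

\begin{proof}
Since $|\partial K|\le r$, at most $r$ vertices $v$ have $f_v(K_v)>0$. So the rule produces at most $dr$ flats from $K$, each of rank $\rho(K)+1$. Hence $|\cF(X)|\le\sum_{i=0}^r(dr)^i\le(dr+1)^r$.

Every $K\in\cF(X)$ contains $X$ and every $K'\in\cF(Y)$ contains $Y$. By Lemma \ref{lem:boundary}, the minimum is therefore at least $\rho(X\cup Y)$.

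For the converse, let $F=\cl(X\cup Y)$. Choose $K\in\cF(X)$ maximal subject to $K\subseteq F$; this is possible because $\cl(X)\subseteq F$. If $f_v(K_v)>0$, then $K_v=F_v$. Indeed, a block $P\in F_v\setminus K_v$ would give a larger flat $\cl(K\cup P)\subseteq F$ in $\cF(X)$. It follows that $\partial K\subseteq\partial F$. In the same way, $\partial K'\subseteq\partial F$ for some $K'\in\cF(Y)$. Thus $|\partial K\cup\partial K'|\le|\partial F|=\rho(X\cup Y)$.
\end{proof}

The family $\cF(X)$ does not depend on $Y$, so we can compute it for a single constraint without knowing the rest of the deletion set. We check next that the oracle suffices for this.

\begin{lemma}\label{lem:compute}
With an oracle for $\CSP(\Gamma^{\pm},2)$, we can find an optimal state $\gamma$ and the blocks, and evaluate $\rho$, $\cl$ and $\partial$, in polynomial time.
\end{lemma}

\begin{proof}
To test whether $J\subseteq E$ is the defect set of a state, negate one appearance of each variable in $J$, drop the trivial constraints that we added, and call the oracle. If the answer is positive, we find such a state by fixing the variables one at a time. To fix a variable, replace each of its appearances by a new variable and put a constant constraint on each new variable. This keeps the number of appearances at most two.

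Let $\alpha$ be a state that is not optimal. By Lemma \ref{lem:matroid}(b), there are an optimal $\beta$ with $I(\beta)\subseteq I(\alpha)$ and an edge $e\in I(\alpha)\setminus I(\beta)$. Move the defect $e$ towards $\beta$ by the exchange axiom, as in a chase. All defects of $\beta$ are occupied by other defects of $\alpha$. So as long as the moving defect lands on edges that were not defects, it is not on a defect of $\beta$ and can move again. The distance to $\beta$ decreases, so eventually the axiom flips a single half-edge, or flips a half of another defect. Thus some state has a defect set obtained from $I(\alpha)$ by removing one or two edges. Starting from any state and repeatedly trying all such removals, we find $\gamma$.

We can now recognize the bases of $M$. Given $U$, single exchanges starting from $I(\gamma)$ lead to a basis that meets $U$ in as many edges as possible. This gives $\rho(U)$ and a $U$-full state. Hence we can compute closures, the blocks, the values $c_{v,P}$, and the owners in any given optimal state. By Lemma \ref{lem:owner}(c), one $K$-full state determines all the numbers $f_v(K_v)$, and so it determines $\partial K$.
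\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Compute $\gamma$ and $r$. If $r=0$, return the empty set. If $r>dk$, then by Lemma \ref{lem:matroid}(c) no deletion set has at most $k$ members. So assume $1\le r\le dk$, and put $t=r2^r(dr+1)^r$. For $v\in V$ and $Z\subseteq V$ define
\begin{align*}
\sigma(v)&=\{(A,|\partial K\setminus A|):\ K\in\cF(E(\{v\})),\ A\subseteq\partial K\},\\
\tau(Z)&=\{(A,j):\ K'\in\cF(E(Z)),\ A\subseteq\partial K',\ 0\le j<r-|\partial K'|\}.
\end{align*}
Both sets have at most $t$ members. The algorithm computes $\sigma(v)$ for every $v$. The sets $\tau(Z)$ are used only in the analysis. We claim that
\begin{equation}\label{eq:disjoint}
Z\cup\{v\}\mbox{ is a deletion set}\quad\Longleftrightarrow\quad\sigma(v)\cap\tau(Z)=\emptyset.
\end{equation}
By Lemmas \ref{lem:matroid}(c) and \ref{lem:formula}, $Z\cup\{v\}$ fails to be a deletion set exactly when $|\partial K\cup\partial K'|<r$ for some $K\in\cF(E(\{v\}))$ and $K'\in\cF(E(Z))$. Given such flats, the pair $(\partial K\cap\partial K',|\partial K\setminus\partial K'|)$ lies in both $\sigma(v)$ and $\tau(Z)$. Conversely, if a common pair $(A,j)$ arises from $K$ and $K'$, then $|\partial K\cup\partial K'|\le j+|\partial K'|<r$. This proves (\ref{eq:disjoint}).

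We now mark a bounded number of constraints, using Monien's construction of representative families \cite{Mon}. Build a tree whose nodes are labeled by sets $C$ of pairs, with $C=\emptyset$ at the root. At a node labeled $C$, choose a lightest constraint $u$ with $\sigma(u)\cap C=\emptyset$, if there is one, and mark it. If $u$ exists and $|C|<t$, give the node a child labeled $C\cup\{p\}$ for every $p\in\sigma(u)$. The tree has at most $(t+1)^t$ nodes.

Let $Z\cup\{v\}$ be a deletion set. Consider a deepest node whose label $C$ is contained in $\tau(Z)$. By (\ref{eq:disjoint}), $\sigma(v)\cap C=\emptyset$, so this node marks a constraint $u$ that is no heavier than $v$. Suppose that some pair $p$ lies in $\sigma(u)\cap\tau(Z)$. Then $p\notin C$, so $|C|<t$, and the node has a child labeled $C\cup\{p\}\subseteq\tau(Z)$. This contradicts the choice of the node. Hence $Z\cup\{u\}$ is a deletion set by (\ref{eq:disjoint}).

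Thus the unmarked members of any deletion set can be replaced by marked ones, one at a time, without increasing its size or its weight. It remains to test all sets of at most $k$ marked constraints. There are at most $((t+1)^t+1)^k$ of them, and $t=2^{O(dk\log(dk+1))}$. Together with Lemmas \ref{lem:formula} and \ref{lem:compute}, this gives the stated running time.
\end{proof}

\begin{remark}
For general matroids, no marking of bounded size is possible even in rank four. Take disjoint pairs $X_1,\ldots,X_m,Y_1,\ldots,Y_m$, and let the bases be all 4-sets except the sets $X_i\cup Y_j$ with $i\ne j$. The excluded sets pairwise share at most two elements, so this is a matroid. Among $X_1,\ldots,X_m$, only $X_i$ completes $Y_i$ to a basis.

At the other extreme, if $S$ is a system of linear equations, then the blocks are the edge sets of its inconsistent connected components. Each equation meets at most one block, and Lemma \ref{lem:matroid}(c) gives the polynomial time algorithm of \cite{CGJY}: delete a lightest equation from each such component.
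\end{remark}

To remove the oracle we use the results of Kazda {\em et al.} \cite{KKR}. Write $a\oplus i$ for the tuple $a$ with coordinate $i$ flipped. Two tuples $a$ and $a\oplus i\oplus j$ of a $\Delta$-matroid $R$, where $i\ne j$, are {\em neighbors} if $a\oplus i\notin R$. The relation $R$ is {\em coverable} if for every $a\in R$ there is an even $\Delta$-matroid $R_a$ with the following property. Every tuple $b$ reachable from $a$ through neighbors lies in $R_a$, and if $b\oplus i\oplus j\in R_a\setminus R$, then $b\oplus i$ and $b\oplus j$ both lie in $R$. An even $\Delta$-matroid is coverable, with $R_a=R$.

Kazda {\em et al.} prove that satisfiability with exactly two appearances per variable can be decided in polynomial time in two cases: for arbitrary even $\Delta$-matroids given by lists of tuples \cite[Theorem 21]{KKR}, and for any fixed language of coverable $\Delta$-matroids \cite[Theorem 11]{KKR}. As they note, the same holds for at most two appearances. One takes two copies of the system and identifies the two copies of each variable that appears once. The constants are even, and negating a coordinate preserves both evenness and coverability. So Theorem \ref{thm:main} gives the following.

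\begin{theorem}\label{thm:even}
$\MinCSP(\Gamma,2)$ is fixed-parameter tractable for every language $\Gamma$ of coverable $\Delta$-matroids. For even $\Delta$-matroids of arity at most $d$, given in the input by lists of tuples, the problem with at most two appearances per variable is fixed-parameter tractable with parameter $k+d$.
\end{theorem}

By Remark \ref{rem:cover}, the arity $d$ cannot be dropped from the parameter unless FPT=W[2]. We can now state the classification.

\begin{theorem}\label{thm:class}
Let $\Gamma$ be a closed language, and let $s\ge 2$ or $s=*$.
\begin{enumerate}
\item[(a)] If $\Gamma$ is $2K_2$-free bijunctive, then $\MinCSP(\Gamma,s)$ is fixed-parameter tractable.
\item[(b)] If $s=2$ and $\Gamma$ consists of $\Delta$-matroids, then $\MinCSP(\Gamma,2)$ is fixed-parameter tractable if and only if $\CSP(\Gamma,2)$ is polynomial time solvable.
\item[(c)] In all other cases $\MinCSP(\Gamma,s)$ is W[1]-hard.
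\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Theorem \ref{thm:KKPW}(a). In (b), a fixed-parameter algorithm runs in polynomial time for $k=0$. The converse follows from Theorem \ref{thm:main}, since $\Gamma^{\pm}=\Gamma$. Part (c) follows from Theorem \ref{thm:hard} for $s=2$, and from Lemma \ref{lem:three} otherwise.
\end{proof}

\section{Discussion}\label{sec:last}

The gap between two and three appearances, found in \cite{CGJY} for linear equations, occurs for every closed language of coverable $\Delta$-matroids that is not $2K_2$-free bijunctive. One example is the closed language generated by $(a=b)\wedge(c=d)$, a basic source of hardness in \cite{KKPW}. Unless FPT=W[1], the gap occurs for no closed language containing a relation that is not a $\Delta$-matroid. Any polynomial time satisfiability algorithm for further closed languages of $\Delta$-matroids will extend to the parameterized problem by Theorem \ref{thm:main}.

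Theorems \ref{thm:main} and \ref{thm:even} do not require the language to be closed, but our hardness proof uses both negations and constants. It would be interesting to classify the languages that contain the constants but are not closed under negation. We also leave open whether the doubly exponential dependence on $k$ can be made singly exponential, and whether $\MinCSP(\Gamma,2)$ has a polynomial kernel for every language of even $\Delta$-matroids.

\end{document}
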